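\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\enc}{\mathrm{enc}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
At the Critical Disturbance Level, Regions of Attraction of\\ FIR-Constrained System Level Tube-MPC\\ Can Converge Slower Than Any Computable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level tube-MPC (SLTMPC) with Toeplitz responses and a finite impulse response (FIR) constraint has a region of attraction (RoA) that grows with the FIR horizon $N$. This paper shows how slow the growth can be. We construct one linear plant with rational data and box constraints such that, at the largest disturbance level for which the method is feasible, the RoA converges slower than any computable rate, both in Hausdorff distance and in volume. The limiting volume is not a computable number. Over all rational plants, the limits of the radius of the RoA along a rational direction are exactly the positive left-computable reals. The restriction to the largest disturbance level is necessary, since below it the error is always $O(1/N)$.
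\end{abstract}

\section{INTRODUCTION}
Tube-based model predictive control (MPC) keeps a disturbed system within its constraints by planning a nominal trajectory and reserving room around it for the effect of the disturbances. Classical methods compute this room from a fixed feedback gain~\cite{Chisci2001,Mayne2005}. Disturbance feedback and system level methods optimize it online~\cite{Goulart2006,Sieber2021}. Sieber, Zanelli, Bennani, and Zeilinger~\cite{Source} describe the tubes by system level disturbance reachable sets (SL-DRS) and require the error response to vanish after $N$ steps. With this finite impulse response (FIR) constraint, finitely many tubes cover all future errors, and their system level tube-MPC (SLTMPC) needs only a positively invariant (PI) terminal set instead of a robust positively invariant (RPI) one. They evaluate the method by the size of its region of attraction (RoA) as the disturbance level increases.

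In this paper, we study how far this RoA can be improved by increasing $N$. The RoAs are nested polytopes, each described by a linear program, so they converge. A natural addition to the guarantees in~\cite{Source} would be a rule stating which horizon recovers the limit up to a given error. We show that no computable rule of this kind exists under the assumptions of~\cite{Source}, even if the rule may be tailored to the plant.

\textit{Contributions:} We consider linear time-invariant systems with additive disturbances, polytopic constraints, and the Toeplitz responses used in~\cite{Source}. We call the supremum of the feasible disturbance levels \emph{critical}. For every computable series of nonnegative dyadic rationals with sum below one, we construct a plant whose RoA at the critical level has, along one axis, a radius equal to one plus a partial sum of the series (Theorem~\ref{thm:radius}). A suitable series gives a single plant whose RoA converges slower than any computable rate (Theorem~\ref{thm:slow}). We also characterize the possible limiting radii (Corollary~\ref{cor:char}) and obtain the same slow convergence for the cost of the offline tube design (Corollary~\ref{cor:offline}). Two further results locate the cause. Below the critical level the error is $O(1/N)$ for every plant (Proposition~\ref{prop:sub}). On our plants, replacing the FIR constraint by an RPI terminal condition attains at least the limiting radius at a fixed horizon (Proposition~\ref{prop:rpi}).

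\textit{Related Work:} Finite responses were also used to construct invariant sets in~\cite{Rakovic2007} and robust MPC schemes in~\cite{Schildbach2023}. Known convergence results for related problems are positive. Finite-horizon feasible sets of undisturbed systems converge~\cite{Cwikel1986}, contractive sets of controllable systems can be approximated with an a priori iteration bound~\cite{Darup2017}, and the FIR truncation error in robust LQR synthesis decays exponentially~\cite{Dean2020}. The closest negative results concern exact questions about families of systems. Global asymptotic stability of linear MPC is undecidable~\cite{Lofberg2026}. Reachability is undecidable for nonconvex input sets and at least as hard as the Positivity Problem for polytopic ones~\cite{Fijalkow2019}. Such results do not exclude approximation at a known rate for each fixed plant. Uncomputable domains of attraction are known for nonlinear differential equations~\cite{Zhong2009}, but we know of no published counterpart for the convex feasible sets of linear MPC.

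Our proof uses Minsky's coding of several registers in one~\cite{Minsky1967}, the variable splitting of disjunctive programming~\cite{Balas1998}, and a sequence of Specker's type~\cite{Specker1949}. Placing integers on a strictly convex curve so that they become extreme points is a device also used in~\cite{Monniaux2019}. The additional difficulty here is that the simulated computation must be able to stop at infinitely many times. By convexity, it can then stop in fractions, and it has to remain exact when it does. Theorem~\ref{thm:rigid} achieves this with finitely many time-invariant linear inequalities.

Section~\ref{sec:prelim} fixes the notation, the MPC problem, and the model of computation. Section~\ref{sec:relax} encodes this model by linear inequalities, and Section~\ref{sec:mpc} derives the results on SLTMPC. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

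\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation and Basic Definitions}
We write $(x,y)$ for vertical stacking, $\one$ for the vector of ones, and $\psi[1],\psi[2],\dots$ for the entries of a vector $\psi$. Vector inequalities hold entrywise, and $\mathbb{N}$ contains zero. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference, and $d_H$ for the Hausdorff distance in the maximum norm. Matrix norms are induced norms.

\begin{definition}[Computable numbers]
A sequence of rationals is computable if an algorithm returns its $j$-th term on input $j$. A real number is \emph{left-computable} if it is the limit of a computable nondecreasing sequence of rationals. It is \emph{computable} if an algorithm approximates it to any requested accuracy.
\end{definition}

\begin{definition}[Computable rate]
A \emph{computable rate} is a computable nonincreasing sequence of positive rationals $\varepsilon_N\to0$. A sequence $D_N\to 0$ \emph{decays slower than any computable rate} if $D_N/\varepsilon_N\to\infty$ for every computable rate.
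\end{definition}

\subsection{FIR-Constrained System Level Tube-MPC}
A \emph{plant} consists of the dynamics
\begin{equation*}
x(t\!+\!1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\in\theta\mathcal{W},
\end{equation*}
with $x\in\mathbb{R}^n$, and the constraint $(x,u)\in\mathcal{Z}\coloneqq\mathcal{X}\times\mathcal{U}$. The sets $\mathcal{W},\mathcal{X},\mathcal{U}$ are compact polytopes with the origin in their interior, and $\theta>0$ is the disturbance level.

A \emph{response} is a sequence of matrices $\Phi^j=(\Phi_e^j,\Phi_k^j)$ with
\begin{equation}\label{eq:response}
\Phi_e^0=I,\qquad \Phi_e^{j+1}=A\Phi_e^j+B\Phi_k^j,\quad j\ge0.
\end{equation}
These are the blocks of the Toeplitz error system responses of~\cite{Source}. The response has \emph{FIR horizon $N$} if $\Phi^j=0$ for $j\ge N$. Since $\mathcal{Z}$ is a product, the state and input SL-DRS can be handled together through
\begin{equation*}
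\mathcal{F}_i(\Phi)\coloneqq\bigoplus_{j=0}^{i-1}\Phi^j\mathcal{W},\qquad \mathcal{F}_0(\Phi)=\{0\}.
\end{equation*}

We use the scaled terminal set of~\cite{Source}. Let $\mathcal{S}\ni0$ be a polytope that is PI for $A+BK_f$, where $\mathcal{S}=\{0\}$ is allowed. At the state $x$, the constraints of FIR-constrained SLTMPC on the variables $z_i,v_i,\Phi$, and $\lambda\ge0$ are
\begin{subequations}\label{eq:mpc}
\begin{align}
&z_0=x,\quad z_{i+1}=Az_i+Bv_i, && 0\le i<N,\\
&\Phi\text{ is a response with FIR horizon }N,\\
&(z_i,v_i)\in\mathcal{Z}\ominus\theta\mathcal{F}_i(\Phi), && 0\le i<N,\label{eq:tight}\\
&z_N\in\lambda\mathcal{S},\quad \lambda(I,K_f)\mathcal{S}\subseteq\mathcal{Z}\ominus\theta\mathcal{F}_N(\Phi).
\end{align}
\end{subequations}
The RoA $\mathcal{X}_N(\theta)$ is the set of all $x$ for which~\eqref{eq:mpc} is feasible. The \emph{critical level} is the supremum of all $\theta$ for which some $\mathcal{X}_N(\theta)$ is nonempty. We omit the argument if $\theta=1$.

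We record three elementary facts. First, since $0\in\mathcal{S}$, every feasible response is \emph{admissible}, by which we mean $\theta\mathcal{F}_N(\Phi)\subseteq\mathcal{Z}$. Second, a solution can be continued with $v_i=K_fz_i$ so that~\eqref{eq:tight} holds for all $i\ge0$. The RoAs therefore increase with $N$, and we denote the closure of their union by $\mathcal{X}_\infty(\theta)$. Third, if $\Phi$ is admissible and $x\in\theta\mathcal{W}$, then $(z_i,v_i)=\Phi^ix$ and $\lambda=0$ are feasible. Hence every nonempty RoA contains $\theta\mathcal{W}$.

\subsection{Timer Automata}
Our model of computation repeatedly counts a timer down to zero while it accumulates the next timer value.

\begin{definition}[Timer automaton]
A timer automaton has a finite set of modes $\mathcal{I}$, an initial mode $i_0$, a print mode $i_*$, and maps $\alpha,\beta:\mathcal{I}\to\mathcal{I}$. Each mode has an increment $c_i\in\mathbb{N}$ and rationals $\gamma_i,\gamma_i'\ge0$ with $\gamma_i+\gamma_i'\le1$. Let $\iota_{i_*}=0$ and $\iota_i=1$ for $i\ne i_*$. The \emph{run} $(i_t,k_t,l_t,o_t)$ starts at $(i_0,1,0,0)$ and maps $(i,k,l,o)$ to
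\begin{align*}
&(\alpha(i),\,k-1,\,l+c_i,\,\gamma_io+\gamma_i') &&\text{if }k\ge1\ \text{(a \emph{tick})},\\
&(\beta(i),\,l,\,0,\,\iota_io) &&\text{if }k=0\ \text{(a \emph{ring})}.
\end{align*}
A ring in mode $i_*$ \emph{prints} the current value of $o$.
\end{definition}

Note that $o_t\in[0,1]$. We denote the print times by $t_1<t_2<\cdots$, the printed values by $\omega_j$, and their partial sums by $\Omega_j=\omega_1+\dots+\omega_j$. Let $T_j$ be the time of the first ring after $t_j$. The $T_j$ increase strictly, and $T_j\ge j+1$.

\begin{lemma}\label{lem:program}
Every computable sequence of dyadic rationals in $[0,1)$ is printed by some timer automaton.
\end{lemma}
\begin{proof}
Every computable function is computed by a program with finitely many registers over $\mathbb{N}$ and the instructions ``increment'' and ``decrement if positive, otherwise jump''~\cite[Ch.~11]{Minsky1967}. Add the instructions $o\leftarrow o/2$, $o\leftarrow(o+1)/2$, and ``print and reset $o$''. A program with a single print instruction can then start from empty registers, loop over $j$, enter the binary digits of $\omega_j$ into $o$ from last to first, and print.

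As in~\cite[Ch.~14]{Minsky1967}, store the registers as the exponents of distinct primes in one integer $k\ge1$. A \emph{phase} starts with $l=0$ and consists of $k$ ticks and one ring, at which $\beta$ selects the next phase. Unless stated otherwise, ticks leave $o$ unchanged.

To increment the register of the prime $q$, use one mode with $\alpha(i)=i$ and $c_i=q$. To test it, use a cycle of $q$ modes with $c_i=1$. This preserves $k$, and the mode at the ring reveals $k \bmod q$. If $q$ divides $k$, the decrement is a further cycle of $q$ modes, with $c_i=1$ in one mode and $c_i=0$ in the others. A digit instruction uses two modes with $c_i=1$. The first updates $o$ and passes to the second, which loops. Printing uses the mode $i_*$ with $\alpha(i_*)=i_*$ and $c_{i_*}=1$.
\end{proof}

\section{A RIGID LINEAR RELAXATION OF TIMER AUTOMATA}\label{sec:relax}
In this section, we replace the choice between tick and ring by a fractional split, and we allow any fraction of the run to stop after a print. We then show that the split is always the correct one. Throughout, we fix an automaton with the following property.

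\begin{assumption}\label{ass}
The automaton prints infinitely often, $\omega_1<1$, and $\sum_j\omega_j\le1$.
\end{assumption}

Let $\delta=10^{-3}$ and define
\begin{align*}
\enc(l,o)&=(1,\,2^{-l},\,\delta^{l},\,o),\\
\mathcal{C}&=\{\psi\in\mathbb{R}^4\mid 0\le\psi[q]\le\psi[1],\ q=2,3,4\},\\
\Lambda_i\psi&=(\psi[1],\,2^{-c_i}\psi[2],\,\delta^{c_i}\psi[3],\,\gamma_i\psi[4]+\gamma_i'\psi[1]),\\
\Gamma_i\psi&=(\psi[1],\,\psi[1],\,\psi[1],\,\iota_i\psi[4]).
\end{align*}
The linear maps $\Lambda_i$ and $\Gamma_i$ act on $\enc(l,o)$ as a tick and a ring in mode $i$ act on $(l,o)$. We add a mode $\bot$ for the stopping fraction, with $\alpha(\bot)=\bot$ and $\Lambda_\bot=I$, and put $\bar{\mathcal{I}}=\mathcal{I}\cup\{\bot\}$.

The variables at each time are
\begin{equation*}
\zeta=\big((g_i,h_i)_{i\in\bar{\mathcal{I}}},\,a,\,b,\,d,\,\pi,\,s\big),
\end{equation*}
where $g_i,h_i\in\mathbb{R}^4$ are the ticking and ringing parts of mode~$i$, and the other variables are scalars. We abbreviate
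\begin{equation*}
\psi_i=g_i+h_i,\quad \mu=\sum_{i\in\bar{\mathcal{I}}}\psi_i[1],\quad \sigma=\sum_{i\in\bar{\mathcal{I}}}h_i[1],
\end{equation*}
and call $\mu$ the mass and $\sigma$ the ringing mass.

\begin{definition}[Relaxed run]
A relaxed run is a sequence $\zeta(t)$, $t\ge0$, which at all times satisfies
\begin{equation}\label{eq:local}
\begin{gathered}
0\le s\le\mu,\qquad 0\le\pi\le h_{i_*}[1],\qquad g_i,h_i\in\mathcal{C},\\
0\le a-\sigma\le(\mu-\sigma)/2,
\end{gathered}
\end{equation}
and, with $^+$ marking the next time,
\begin{subequations}\label{eq:update}
\begin{align}
\psi_{i'}^+&=\!\sum_{i\in\bar{\mathcal{I}}:\,\alpha(i)=i'}\!\!\Lambda_ig_i
 +\!\sum_{i\in\mathcal{I}:\,\beta(i)=i'}\!\!\Gamma_ih_i+\kappa_{i'}\pi\,\enc(0,0),\label{eq:psi}\\
a^+&=2(a-\sigma)+\textstyle\sum_{i\in\mathcal{I}}h_i[2],\label{eq:a}\\
b^+&=(b-\sigma)/\delta+\textstyle\sum_{i\in\mathcal{I}}h_i[3],\label{eq:b}\\
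d^+&=d+s-h_{i_*}[4].\label{eq:d}
\end{align}
\end{subequations}
Here $\kappa_\bot=1$, $\kappa_{\beta(i_*)}=-1$, and $\kappa_{i'}=0$ otherwise. Initially, $\psi_{i_0}=\enc(0,0)$, all other $\psi_i$ vanish, and $(a,b,d)=(1/2,\delta,0)$.
\end{definition}

The variable $a$ represents the timer and prevents a late ring. The variable $b$ is a budget that suffices for one ring at the correct time and is refilled by that ring. The stopping mass $\pi$ is taken out just after $l$ and $o$ have been reset, so it cannot carry away a disproportionate share of them. Finally, $d$ is a debt that is incurred through $s$ and repaid by the printed values.

\begin{definition}[Exactness]
We call $\zeta(t)$ \emph{exact} if there are weights $\nu,\nu'\ge0$ such that
\begin{equation}\label{eq:exact}
\begin{gathered}
\psi_{i_t}=\nu\,\enc(l_t,o_t),\quad\psi_\bot=\nu'\enc(0,0),\\
\psi_i=0\ \text{ for }i\notin\{i_t,\bot\},\\
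a=(\nu+\nu')2^{-k_t},\quad b=(\nu+\nu')\delta^{k_t},
\end{gathered}
\end{equation}
and if the split is correct, i.e., all $h_i$ vanish if $k_t\ge1$ and all $g_i$ vanish if $k_t=0$.
\end{definition}

The initial values satisfy~\eqref{eq:exact} with weights $(1,0)$. If~\eqref{eq:exact} holds, the correct split satisfies the constraints on $g_i,h_i,a$ in~\eqref{eq:local}. It allows any $\pi\in[0,\nu]$ at a print and only $\pi=0$ at other times. Substitution into~\eqref{eq:update} shows that~\eqref{eq:exact} then holds at time $t+1$, with weights
\begin{equation}\label{eq:weights}
(\nu,\nu')\ \text{ after a tick},\qquad(\nu-\pi,\pi)\ \text{ after a ring}.
\end{equation}
The next theorem states that no other bounded behavior is possible.

\begin{theorem}\label{thm:rigid}
Every bounded relaxed run is exact at all times.
\end{theorem}
\begin{proof}
We construct a reference sequence for all variables except $d$ and $s$, and mark it with bars. It has the same initial values, always uses the correct split, takes $\bar\pi=\min\{\pi,\bar h_{i_*}[1]\}$, and follows~\eqref{eq:psi}--\eqref{eq:b}. By~\eqref{eq:weights}, it is exact and bounded. Define
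\begin{align*}
\Delta_t&=|a-\bar a|+\textstyle\sum_{i\in\bar{\mathcal{I}}}\|\psi_i-\bar\psi_i\|_1,\\
S_t&=\textstyle\sum_{i\in\bar{\mathcal{I}}}\big(\|g_i-\bar g_i\|_1+\|h_i-\bar h_i\|_1\big),
\end{align*}
with all variables taken at time $t$. Let $\epsilon_t=\sigma(t)$ if $k_t\ge1$ and $\epsilon_t=0$ otherwise. This is the mass that rings too early.

\textit{Error in the Split:} If $k_t\ge1$, then $\bar\sigma=0$ and the wrongly assigned mass is $\sigma=\epsilon_t$. If $k_t=0$, then $\bar a=\bar\mu=\bar\sigma$ and the wrongly assigned mass is $\mu-\sigma$. In this case, the inequality $\sigma\ge2a-\mu$ from~\eqref{eq:local} gives
\begin{align*}
\mu-\sigma&\le2(\mu-a)\le2\Delta_t,\\
\sigma-\bar\sigma&\ge2(a-\bar a)-(\mu-\bar\mu)\ge-2\Delta_t.
\end{align*}
In both cases, the wrongly assigned mass is at most $\epsilon_t+2\Delta_t$, and
\begin{equation}\label{eq:sigma}
\sigma(t)-\bar\sigma(t)\ge\epsilon_t-2\Delta_t.
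\end{equation}
Since $\|\psi\|_1\le4\psi[1]$ on $\mathcal{C}$, the wrongly assigned parts have total norm at most $4(\epsilon_t+2\Delta_t)$, while their reference values vanish. The other parts deviate from the reference by at most this amount plus $\Delta_t$. Hence
\begin{equation}\label{eq:S}
S_t\le17\Delta_t+8\epsilon_t.
\end{equation}

\textit{Error Propagation:} We have $\|\Lambda_i\|_1,\|\Gamma_i\|_1\le3$ and $|\sigma-\bar\sigma|\le S_t$. Moreover, $|\pi-\bar\pi|\le S_t$ because $\pi\le h_{i_*}[1]$. Thus~\eqref{eq:psi} contributes at most $3S_t+6S_t$ to $\Delta_{t+1}$, and~\eqref{eq:a} at most $2\Delta_t+3S_t$. With~\eqref{eq:S},
\begin{equation*}
\Delta_{t+1}\le2\Delta_t+12S_t\le250(\Delta_t+\epsilon_t).
\end{equation*}
The sums $\mathcal{D}=\sum_t\delta^t\Delta_t$ and $\mathcal{E}=\sum_t\delta^t\epsilon_t$ are finite by boundedness. Since $\Delta_0=0$ and $250\delta=1/4$, we get $\mathcal{D}\le(\mathcal{D}+\mathcal{E})/4$, i.e., $\mathcal{D}\le\mathcal{E}/3$.

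\textit{Budget:} Multiplying~\eqref{eq:b} by $\delta^{t+1}$ and summing over $t$ gives, since $b$ is bounded,
\begin{equation*}
b(0)=\sum_{t\ge0}\delta^t\Big(\sigma(t)-\delta\sum_{i\in\mathcal{I}}h_i(t)[3]\Big).
\end{equation*}
The reference satisfies the same identity. Subtracting the two and using~\eqref{eq:sigma} and~\eqref{eq:S} yields
\begin{equation*}
\mathcal{E}/3\le\mathcal{E}-2\mathcal{D}\le\delta(17\mathcal{D}+8\mathcal{E})\le14\delta\,\mathcal{E}.
\end{equation*}
Therefore $\mathcal{E}=\mathcal{D}=0$, and $S_t=0$ for all $t$. Thus $g_i,h_i,a,\pi$ agree with the reference, and so does $b$ by~\eqref{eq:b}.
\end{proof}

It follows that a relaxed run of finite length can borrow only as much as the automaton has time to print.

\begin{lemma}\label{lem:stop}
The following statements hold.
\begin{enumerate}
\item If a relaxed run is eventually zero and $\mu(T)=0$, then $T>T_1$ and $s(0)\le\sum_{j:\,T_j<T}\omega_j$.
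\item For every $j\ge1$ and $s_0\in[\Omega_j,1]$, there is a relaxed run with entries in $[0,1]$, $s(0)=s_0$, and $s(t)=0$ for $t\ge1$. For $t>T_j$, it has $d(t)=s_0-\Omega_j$ and all other entries vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first statement, the run is exact by Theorem~\ref{thm:rigid}. Let $\nu_j\le1$ be the weight $\nu$ at time $t_j$. By~\eqref{eq:weights}, the mass is nonincreasing, $\mu(T_j)=\nu_j$, and $\nu_1=1$. Hence $\nu_j=0$ whenever $T_j\ge T$, and $T>T_1$. Summing~\eqref{eq:d} over time gives $s(0)\le\sum_ts(t)=\sum_j\nu_j\omega_j$, which proves the bound.

For the second statement, use the correct split with $\pi(t_j)=1$ and $\pi(t)=0$ otherwise. All mass moves to $\bot$ after $t_j$ and disappears at the ring $T_j$. The debt decreases from $d(1)=s_0$ to $s_0-\Omega_j$.
\end{proof}

We now collect the relaxation in rational matrices. Write~\eqref{eq:local} as $P\zeta\ge0$, with $s\ge0$ as the first row. Let $E\zeta=((\psi_i)_{i\in\bar{\mathcal{I}}},a,b,d)$, let $G\zeta$ be the right-hand side of~\eqref{eq:update}, and let $f_0$ be the vector of initial values. The relaxed runs are the solutions of
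\begin{equation}\label{eq:matrix}
P\zeta(t)\ge0,\quad E\zeta(0)=f_0,\quad E\zeta(t\!+\!1)=G\zeta(t).
\end{equation}

\begin{lemma}\label{lem:growth}
If $P\zeta\ge0$ and $G\zeta=2E\zeta$, then $\zeta=0$.
\end{lemma}
\begin{proof}
Summing the first entries in~\eqref{eq:psi} gives $2\mu=\mu-h_\bot[1]$, so $\mu=0$. Then~\eqref{eq:local} forces $g_i,h_i,a,\pi,s$ to vanish. The remaining equations are $2b=b/\delta$ and $2d=d$.
\end{proof}

\section{CONVERGENCE OF TUBE-BASED MPC USING SL-DRS}\label{sec:mpc}
We now build a plant in which every admissible response contains a relaxed run, and in which the borrowed amount $s(0)$ becomes room for the nominal trajectory. We then treat the offline design, smaller disturbances, and RPI terminal sets.

\subsection{The RoA at the Critical Level}
Define
\begin{equation*}
F_0=\begin{bmatrix}P\\E\\-E\end{bmatrix},\quad
F_1=\frac12\begin{bmatrix}0\\-G\\G\end{bmatrix},\quad
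f=\begin{bmatrix}0\\-f_0\\f_0\end{bmatrix},
\end{equation*}
and $M=2\max\{\|F_0\|_\infty,\|F_1\|_\infty\}$. By~\eqref{eq:matrix}, the sequence $\zeta(t)=2^tu_t$ is a relaxed run if and only if
\begin{equation}\label{eq:scaled}
F_0u_0+f\ge0,\qquad F_0u_t+F_1u_{t-1}\ge0\quad(t\ge1).
\end{equation}

The input $u$ of the plant has the same entries as $\zeta$, and $u[s]$ denotes its entry $s$. The state consists of two vectors $y,p$ of the size of $f$ and seven scalars. The undisturbed dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
y^+&=p+F_0u+f\tau_0+\one\tau_2, & p^+&=F_1u+\one\tau_2,\\
\tau_0^+&=\tau_1^+=\eta_0^+=0, & \tau_2^+&=M\tau_1,\\
\chi_\pm^+&=\eta_1\pm(\tau_0-u[s]), & \eta_1^+&=\eta_0.
\end{aligned}
\end{equation}
In particular, $A^4=0$. We take $\mathcal{W}=[-1,1]^n$ and $\mathcal{U}=\{u\mid\|u\|_\infty\le4\}$. The box $\mathcal{X}$ is given by
\begin{equation}\label{eq:box}
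|y|\le\bar y\coloneqq f+(2M+4)\one,\qquad|\chi_\pm|\le4,
\end{equation}
and by the bound $3M+4$ on the absolute value of every other state. Note that $\bar y>0$. Let $\hat x$ be the unit vector of the coordinate $\eta_0$.

\begin{theorem}\label{thm:radius}
Under Assumption~\ref{ass}, the plant~\eqref{eq:plant},~\eqref{eq:box} has critical level one. For every choice of $\mathcal{S}$ and $K_f$, the RoA $\mathcal{X}_N$ is empty for $N<N_0\coloneqq T_1+2$. For $N\ge N_0$,
\begin{equation}\label{eq:radius}
r\hat x\in\mathcal{X}_N\iff|r|\le r_N\coloneqq1+\Omega_{j(N)},
\end{equation}
where $j(N)=\max\{j\mid T_j+2\le N\}$.
\end{theorem}
\begin{proof}
Each column of a response is an undisturbed trajectory starting at a unit vector, and we name it after that coordinate. Since $\mathcal{W}$ is the unit cube, $\mathcal{F}_i(\Phi)$ tightens the bound on a coordinate by the sum of the absolute values in the corresponding row of $\Phi^0,\dots,\Phi^{i-1}$.

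For a summable response, let $X=\sum_j\Phi_e^j\one$ and $U=\sum_j\Phi_k^j\one$. Then~\eqref{eq:response} gives $X=\one+AX+BU$. Solving this with~\eqref{eq:plant} shows that the \emph{signed} sums of the $y$-rows are
\begin{equation}\label{eq:signed}
Y=\bar y+(F_0+F_1)U.
\end{equation}

\textit{Step 1 (Admissible Responses):} Let $\Phi$ have FIR horizon $N$ and be admissible at a level $\theta\ge1$. Let $Y_{\rm abs}$ collect the absolute sums of the $y$-rows. Then
\begin{equation*}
Y\le Y_{\rm abs}\le\bar y/\theta\le\bar y.
\end{equation*}
By~\eqref{eq:signed}, $(F_0+F_1)(-U)\ge0$, so Lemma~\ref{lem:growth} gives $U=0$. Hence $Y=\bar y$ and all three inequalities are equalities. It follows that $\theta=1$ and that \emph{every entry in the $y$-rows of $\Phi$ is nonnegative}.

Let $u_t$ be the inputs in column $\tau_0$. The $y$-entries of this column are the left-hand sides of~\eqref{eq:scaled}. Thus $\zeta(t)=2^tu_t$ is a relaxed run, and it is eventually zero. The first block of $y$ at time $N$ is $Pu_{N-1}$, which vanishes by the FIR constraint. In particular, both inequalities $0\le s\le\mu$ are tight at time $N-1$, so $\mu(N-1)=0$. Lemma~\ref{lem:stop} gives
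\begin{equation}\label{eq:sbound}
N\ge N_0\ge4,\qquad s(0)\le\Omega_{j(N)}.
\end{equation}

\textit{Step 2 (Upper Bound):} Let~\eqref{eq:mpc} be feasible at $r\hat x$. The $\chi_\pm$-entries of $z_2$ are $r\mp v_1[s]$. Each $\chi_\pm$-row of $\Phi_e^0$ has absolute sum one. The $\chi_\pm$-row of $\Phi_e^1$ contains $\pm(1-s(0))$ in column $\tau_0$, and $1\mp s'$ in column $\eta_1$ for some number $s'$. Therefore~\eqref{eq:tight} at $i=2$ implies, for both signs,
\begin{equation}\label{eq:chi}
|r\mp v_1[s]|+1+|1-s(0)|+|1\mp s'|\le4.
\end{equation}
Averaging over the two signs gives $|r|\le1+s(0)$. By~\eqref{eq:sbound}, $|r|\le r_N$.

\textit{Step 3 (Attainment):} Take the relaxed run of Lemma~\ref{lem:stop} for some $j$ and $s_0\in[\Omega_j,1]$. Put $\Sigma=\sum_t2^{-t}\zeta(t)$, so that $\|\Sigma\|_\infty\le2$ and $\Sigma[s]=s_0$. Define a summable response as follows. Column $\tau_0$ uses the inputs $u_t=2^{-t}\zeta(t)$, column $\tau_1$ uses the input $-\Sigma$ at time one, and all other inputs are zero. We check the rows in turn.

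The $y$-entries of column $\tau_0$ are nonnegative by~\eqref{eq:scaled}. Those of column $\tau_1$ are $M\one-F_0\Sigma\ge0$ at time two, $M\one-F_1\Sigma\ge0$ at time three, and zero otherwise. Those of the other columns are nonnegative by~\eqref{eq:plant}. Since $U=0$, the absolute sums of the $y$-rows equal $\bar y$ by~\eqref{eq:signed}.

Each $\chi_\pm$-row has absolute sum $1$ in $\Phi^0$, $2-s_0$ in $\Phi^1$, $1+s_0$ in $\Phi^2$, and zero afterwards. Its tightening is thus $3-s_0$ at $i=2$ and never exceeds four. The absolute sums are at most $4$ in the input rows, at most $3M+2$ in the $p$-rows, at most $M+1$ in the $\tau$-rows, and at most $2$ in the $\eta$-rows.

With $v_i=0$, the nominal trajectory from $r\hat x$ has $\eta_0=r$ at $i=0$, $\eta_1=r$ at $i=1$, and $\chi_\pm=r$ at $i=2$. All its other entries vanish. Hence, if $|r|\le1+s_0$, then~\eqref{eq:tight} holds for all $i\ge0$.

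Finally, take $j=j(N)$ and $s_0=\Omega_j$. In column $\tau_0$ we have $u_t=0$ for $t>T_j$, and $F_1u_{T_j}=0$ because $G\zeta(T_j)=E\zeta(T_j+1)=0$. This column therefore vanishes from time $T_j+2\le N$ on. The other columns vanish from time $4\le N$ on. Thus~\eqref{eq:mpc} is feasible with $\lambda=0$. Together with Step~1, this also shows that the critical level is one.
\end{proof}

We obtain the main result by choosing an automaton that postpones some of its output beyond every computable deadline.

\begin{theorem}\label{thm:slow}
There is a plant with rational data, $A^4=0$, symmetric boxes $\mathcal{W},\mathcal{X},\mathcal{U}$, and critical level one with the following properties. For every choice of $\mathcal{S}$ and $K_f$, we have $\mathcal{W}\subseteq\mathcal{X}_N$ for all large $N$, and each of
\begin{equation*}
r_\infty-r_N,\qquad d_H(\mathcal{X}_N,\mathcal{X}_\infty),\qquad\vol(\mathcal{X}_\infty)-\vol(\mathcal{X}_N)
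\end{equation*}
decays slower than any computable rate. Here $r_N$ is the radius of $\mathcal{X}_N$ along $\hat x$ and $r_\infty=\lim r_N$. If $\mathcal{S}$ and $K_f$ are rational, neither $r_\infty$ nor $\vol(\mathcal{X}_\infty)$ is computable.
\end{theorem}
\begin{proof}
Let $\varphi_0,\varphi_1,\dots$ be an effective enumeration of the partial computable functions on $\mathbb{N}$. Let $\Omega_j$ be the sum of $2^{-q-k-3}$ over all pairs $q,k<j$ for which $\varphi_q(k)$ halts within $j$ steps with a value less than $j$. This is a computable nondecreasing sequence of dyadic rationals in $[0,1/2]$ with $\Omega_0=0$. By Lemma~\ref{lem:program}, some automaton prints its increments. We apply Theorem~\ref{thm:radius} to this automaton. The three sequences tend to zero because the RoAs are nested, convex, and bounded.

\textit{Radius:} Let $\varepsilon_N$ be a computable rate. The function
\begin{equation*}
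k\mapsto\min\{N\mid\varepsilon_N<2^{-(k+1)^2}\}
\end{equation*}
is total and computable, so it equals $\varphi_q$ for some $q$. For large $N$, choose $k$ with $2^{-(k+1)^2}\le\varepsilon_N<2^{-k^2}$. Then $\varphi_q(k)>N\ge j(N)$. The pair $(q,k)$ thus contributes to $\lim_j\Omega_j$ but not to $\Omega_{j(N)}$. Since $k\to\infty$ as $N\to\infty$, we obtain for every fixed $\ell\ge1$
\begin{equation}\label{eq:power}
\frac{(r_\infty-r_N)^\ell}{\varepsilon_N}\ge2^{\,k^2-\ell(q+k+3)}\to\infty.
\end{equation}

\textit{Distance and Volume:} Put $\rho=r_\infty/r_N-1$, so that $(r_\infty-r_N)/2\le\rho\le1$, and $H=d_H(\mathcal{X}_N,\mathcal{X}_\infty)$. Since $\mathcal{W}\subseteq\mathcal{X}_N$ is the unit cube,
\begin{equation*}
\mathcal{X}_\infty\subseteq\mathcal{X}_N\oplus H\mathcal{W}\subseteq(1+H)\mathcal{X}_N,
\end{equation*}
and hence $H\ge\rho$. Next, the cube $(1-\rho/4)r_\infty\hat x+(\rho/4)\mathcal{W}$ lies in $\mathcal{X}_\infty$ by convexity. The Minkowski gauge of $\mathcal{X}_N$ equals $1+\rho$ at $r_\infty\hat x$ and is at most one on $\mathcal{W}=-\mathcal{W}$. On the cube, it is therefore at least
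\begin{equation*}
(1-\rho/4)(1+\rho)-\rho/4>1.
\end{equation*}
The cube is thus disjoint from $\mathcal{X}_N$, and the missing volume is at least $(\rho/2)^n$. Both claims follow from~\eqref{eq:power}.

\textit{Uncomputability:} For rational data, $\mathcal{X}_N$ is a projection of a rational polyhedron that can be computed from $N$. Hence $r_N$ and $\vol(\mathcal{X}_N)$ are computable sequences. Suppose that one of the limits were computable, and let $D_N$ be the corresponding nonincreasing deficit. We could then compute rationals in $[D_N+2^{-N},D_N+2^{1-N}]$. Their running minima would form a computable rate $\varepsilon_N\ge D_N$, a contradiction.
\end{proof}

The construction produces every limit that is not excluded for an elementary reason.

\begin{corollary}\label{cor:char}
Consider rational plants with rational $\mathcal{S},K_f$ for which $\mathcal{X}_N$ is eventually nonempty, and rational directions $x\ne0$. The numbers
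\begin{equation*}
\lim_{N\to\infty}\max\{r\mid rx\in\mathcal{X}_N\}
\end{equation*}
arising in this way are exactly the positive left-computable reals.
\end{corollary}
\begin{proof}
The maxima are values of rational linear programs. They are nondecreasing and bounded, and they are positive since $\mathcal{W}\subseteq\mathcal{X}_N$. Conversely, a positive left-computable real can be written as $q(1+\Omega)$ with $q>0$ rational and $\Omega\in(0,1)$ left-computable. Round the $j$-th approximant of $\Omega$ down to a multiple of $2^{-j}$ and replace negative values by zero. The result is a computable nondecreasing dyadic sequence with limit $\Omega$. Apply Lemma~\ref{lem:program} to its increments, and Theorem~\ref{thm:radius} with $x=\hat x/q$.
\end{proof}

\begin{remark}
The plant~\eqref{eq:plant} is null-controllable, which is all that the FIR constraint needs, but it is not controllable. To make it controllable, append $n$ states $x'^+=u'$ with unit disturbances and $\|x'\|_\infty,\|u'\|_\infty\le1$. Add $x'$ to the right-hand side of~\eqref{eq:plant}, and double the old state and input bounds. The bound on $x'$ is used up by $\Phi_e^0=I$, so $u'$ vanishes in every feasible response and nominal trajectory. Step~1 holds with $2\bar y$ in place of $\bar y$. In Step~2, the new columns add at least one to the average of the left-hand sides of~\eqref{eq:chi}, and the right-hand side becomes eight. In Step~3, fill the new columns with the FIR response for $j=1$, delayed by one step. This gives the radius $4+\Omega_{j(N)}$ for $N>N_0$.
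\end{remark}

\subsection{SL-DRS Computed Offline}
The offline method of~\cite{Source} minimizes a cost $L(\Phi)$ over the admissible responses with FIR horizon $N$. One cost suggested there is a weighted induced maximum norm. For a single output $c^\top(x,u)$, this cost is $L(\Phi)=\sum_j\|(\Phi^j)^\top c\|_1$. Let $L_N^*$ denote its minimum at $\theta=1$.

\begin{corollary}\label{cor:offline}
For the plant of Theorem~\ref{thm:slow}, there is a rational $c$ such that $L_N^*$ tends to an uncomputable limit, with an error that decays slower than any computable rate.
\end{corollary}
\begin{proof}
Take $c^\top(x,u)=p[1]+u[s]+\tau_2-\tau_0$, which equals $y^+[1]-\tau_0$ by~\eqref{eq:plant}. By Step~1 in the proof of Theorem~\ref{thm:radius}, the entries in row $y[1]$ of $\Phi_e^1,\Phi_e^2,\dots$ are nonnegative and sum to $\bar y[1]-1=2M+3$. Subtracting $\tau_0$ changes only one of them, from $s(0)\in[0,1]$ to $s(0)-1$. Hence $L(\Phi)=2M+4-2s(0)$. Steps~1 and~3 give $L_N^*=2M+6-2r_N$, and Theorem~\ref{thm:slow} applies.
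\end{proof}

\subsection{Comparison to Smaller Disturbances and RPI Terminal Sets}
An averaging argument shows that Theorem~\ref{thm:slow} has no analogue below the critical level. After rescaling $\mathcal{W}$, every such level is covered by the next statement.

\begin{proposition}\label{prop:sub}
Consider any plant with a response $\Psi$ of FIR horizon $N_1$ that is admissible at level one. Let $\mathcal{X}\subseteq R\mathcal{W}$ and $0<\theta<1$. If $N>N_1$ and
\begin{equation*}
\epsilon\coloneqq\frac{2R}{(1-\theta)(N-N_1)}\le1,
\end{equation*}
then $(1-\epsilon)\mathcal{X}_\infty(\theta)\subseteq\mathcal{X}_N(\theta)$.
\end{proposition}
\begin{proof}
Let $x$ be feasible for some horizon, and continue its solution $\xi_i=(z_i,v_i)$, $\Phi$ to all times. Then $\mathcal{Z}\ominus\theta\mathcal{F}_i(\Phi)$ contains $\xi_i$ and $0$ for every $i$. Put $T=N-N_1$. For each $t\in\{0,\dots,T-1\}$, switch to $\Psi$ at time $t$. That is, for $j\ge t$, replace $\Phi^j$ by $\Psi^{j-t}\Phi_e^t$ and $\xi_j$ by $\Psi^{j-t}z_t$. The averages over $t$ are
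\begin{align*}
\tilde\Phi^j&=\phi_j\Phi^j+\tfrac1T\textstyle\sum_{t\le\min\{j,T-1\}}\Psi^{j-t}\Phi_e^t,\\
\tilde\xi_j&=\phi_j\xi_j+\tfrac1T\textstyle\sum_{t\le\min\{j,T-1\}}\Psi^{j-t}z_t,
\end{align*}
with $\phi_j\in[0,1]$. They satisfy the dynamics and the initial conditions, and they vanish for $j\ge N$.

We have $z_t\in\mathcal{X}$, $\bigoplus_t\theta\Phi_e^t\mathcal{W}\subseteq\mathcal{X}$, and $\bigoplus_j\Psi^j\mathcal{X}\subseteq R\mathcal{Z}$. Therefore, for all $i$,
\begin{align*}
\tilde\xi_i+\theta\mathcal{F}_i(\tilde\Phi)&\subseteq\big(\phi_i\xi_i+\theta\mathcal{F}_i(\Phi)\big)\oplus\tfrac{2R}{T}\mathcal{Z}\\
&\subseteq\big(1+\epsilon(1-\theta)\big)\mathcal{Z}.
\end{align*}
Also $\theta\mathcal{F}_i(\Psi)\subseteq\theta\mathcal{Z}$ and $(1-\epsilon)(1+\epsilon(1-\theta))+\epsilon\theta\le1$. The trajectory $(1-\epsilon)\tilde\xi$, the response $(1-\epsilon)\tilde\Phi+\epsilon\Psi$, and $\lambda=0$ are thus feasible at $(1-\epsilon)x$. The claim follows since $\mathcal{X}_N(\theta)$ is closed.
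\end{proof}

The later formulation~\cite[Assumption~1]{Sieber2023} drops the FIR constraint. Instead, it requires $z_N\in\mathcal{Z}_f$ for a set $\mathcal{Z}_f$ and a stabilizing gain $K$ with
\begin{equation}\label{eq:rpi}
\begin{gathered}
(A+BK)\mathcal{Z}_f\oplus\Phi_e^N\mathcal{W}\subseteq\mathcal{Z}_f,\\
(I,K)\mathcal{Z}_f\subseteq\mathcal{Z}\ominus\mathcal{F}_N(\Phi).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:rpi}
For every plant in Theorem~\ref{thm:radius}, there are a stabilizing gain $K$ and a line segment $\mathcal{Z}_f$ for which this formulation is feasible at $\pm2\hat x$, with $\theta=1$ and $N=N_0$.
\end{proposition}
\begin{proof}
Use Step~3 with $j=1$ and $s_0=1$, so that the debt $1-\omega_1$ is never repaid. For $i\ge N_0$, only column $\tau_0$ of $\Phi^i$ is nonzero. Its input $u_i$ has the single nonzero entry $d=2^{-i}(1-\omega_1)$, and its state vanishes except for $p=F_1u_{i-1}$. Hence $\Phi^{i+1}=\Phi^i/2$.

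Let $K$ copy the last entry of $p$ into the entry $d$ of the input. Then $\Phi_k^i=K\Phi_e^i$ for $i\ge N_0$, and the only nonzero eigenvalue of $A+BK$ is $1/2$. The segment $\mathcal{Z}_f=2\Phi_e^{N_0}\mathcal{W}$ contains $z_{N_0}=0$ and satisfies the first line of~\eqref{eq:rpi}. The second line holds because $(I,K)\mathcal{Z}_f\oplus\mathcal{F}_{N_0}(\Phi)$ is the closure of $\bigcup_i\mathcal{F}_i(\Phi)\subseteq\mathcal{Z}$.
\end{proof}

For the plant of Theorem~\ref{thm:slow}, one geometrically decaying tail therefore gives radius two at a fixed horizon. With FIR responses, the radius approaches an uncomputable number no larger than $3/2$.

\section{EXAMPLES}\label{sec:examples}
We give two examples with the rational limit $r_\infty=2$. All values follow exactly from~\eqref{eq:radius}.

\subsection{A Two-Mode Automaton}
Let $\mathcal{I}=\{1,2\}$, $i_0=1$, $i_*=2$, $\alpha\equiv2$, $\beta\equiv1$, $c_1=2$, and $c_2=1$. A tick sets $o$ to $1/2$ in mode~1 and halves $o$ in mode~2. The $j$-th phase has $j$ ticks and prints $2^{-j}$, so $t_j=j(j+3)/2-1$ and
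\begin{equation*}
T_j+2=t_{j+1}+2=(j+2)(j+3)/2.
\end{equation*}
The resulting plant has $151$ states and $29$ inputs. SLTMPC is infeasible for $N<6$. Afterwards, the radius changes exactly at the triangular numbers:
\begin{center}
\begin{tabular}{c|cccc}
$N$ & 6--9 & 10--14 & 15--20 & 21--27\\\hline
$r_N$ & $3/2$ & $7/4$ & $15/8$ & $31/16$
\end{tabular}
\end{center}
Thus $2-r_N=\Theta(2^{-\sqrt{2N}})$. The radius is constant over arbitrarily long ranges of horizons without ever reaching its limit.

\subsection{Prescribed Waiting Times}
Let $J$ be any strictly increasing computable function on the positive integers, e.g., the diagonal Ackermann function. By Lemma~\ref{lem:program}, some automaton prints $2^{-q}$ as its $J(q)$-th value for each $q\ge1$, and zero otherwise. For the resulting plant, $r_N\ge2-2^{-q}$ requires $N>J(q)$. Hence the required horizon can exceed any prescribed computable function even when the limit is known.

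\section{CONCLUSIONS}\label{sec:conclusions}
We have shown that the RoA of FIR-constrained SLTMPC, and the optimal cost of its offline tube design, can converge slower than any computable rate for one fixed rational plant with box constraints. The limiting radii of rational plants are exactly the positive left-computable reals. Any computable convergence guarantee for the method therefore needs an assumption beyond those of~\cite{Source}, and a disturbance level below the critical one suffices for an $O(1/N)$ bound on the RoA. Our plants have many states and inputs, and their tubes use up some state constraints completely, so the terminal set has empty interior although the RoA does not. We leave open the smallest dimension in which the effect occurs, as well as its extension to non-Toeplitz responses.

\begin{thebibliography}{99}
\bibitem{Chisci2001} L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, no.~7, pp.~1019--1028, 2001.

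\bibitem{Mayne2005} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp.~219--224, 2005.

\bibitem{Goulart2006} P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, no.~4, pp.~523--533, 2006.

\bibitem{Sieber2021} J.~Sieber, S.~Bennani, and M.~N. Zeilinger, ``A system level approach to tube-based model predictive control,'' arXiv:2103.02460, 2021.

\bibitem{Source} J.~Sieber, A.~Zanelli, S.~Bennani, and M.~N. Zeilinger, ``System level disturbance reachable sets and their application to tube-based MPC,'' arXiv:2111.03564, 2021.

\bibitem{Rakovic2007} S.~V. Rakovi\'c, E.~C. Kerrigan, D.~Q. Mayne, and K.~I. Kouramas, ``Optimized robust control invariance for linear discrete-time systems: Theoretical foundations,'' \emph{Automatica}, vol.~43, no.~5, pp.~831--841, 2007.

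\bibitem{Schildbach2023} G.~Schildbach, ``Deadbeat robust model predictive control: Robustness without computing robust invariant sets,'' arXiv:2311.06880, 2023.

\bibitem{Cwikel1986} M.~Cwikel and P.-O. Gutman, ``Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~5, pp.~457--459, 1986.

\bibitem{Darup2017} M.~Schulze Darup and M.~Cannon, ``On the computation of $\lambda$-contractive sets for linear constrained systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, pp.~1498--1504, 2017.

\bibitem{Dean2020} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Found. Comput. Math.}, vol.~20, pp.~633--679, 2020.

\bibitem{Lofberg2026} J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.

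\bibitem{Fijalkow2019} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in \emph{Proc. HSCC}, 2019, arXiv:1802.06575.

\bibitem{Zhong2009} N.~Zhong, ``Computational unsolvability of domains of attraction of nonlinear systems,'' \emph{Proc. Amer. Math. Soc.}, vol.~137, no.~8, pp.~2773--2783, 2009.

\bibitem{Minsky1967} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Balas1998} E.~Balas, ``Disjunctive programming: Properties of the convex hull of feasible points,'' \emph{Discrete Appl. Math.}, vol.~89, pp.~3--44, 1998.

\bibitem{Specker1949} E.~Specker, ``Nicht konstruktiv beweisbare S\"atze der Analysis,'' \emph{J. Symbolic Logic}, vol.~14, no.~3, pp.~145--158, 1949.

\bibitem{Monniaux2019} D.~Monniaux, ``On the decidability of the existence of polyhedral invariants in transition systems,'' \emph{Acta Informatica}, vol.~56, pp.~385--389, 2019.

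\bibitem{Sieber2023} J.~Sieber, A.~Zanelli, A.~P. Leeman, S.~Bennani, and M.~N. Zeilinger, ``Asynchronous computation of tube-based model predictive control,'' arXiv:2211.13725, 2022.
\end{thebibliography}

\end{document}
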